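# Choosing the Permutations in the Extended Semidefinite Relaxation for Satisfiability Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended semidefinite relaxation of Anjos depends on a choice of permutations of the clauses. For Tseitin instances this choice is immaterial. We ask how much a good choice can gain in general, and whether one can be found. We prove that, for some $\delta>0$, it is NP-hard to distinguish two kinds of unsatisfiable 3-CNF formulas with $N$ clauses. A formula of the first kind is refuted by a parity decision tree of depth $O(\log N)$, and its relaxation, which has $O(N)$ rows, is infeasible for some choice of permutations. For a formula of the second kind, the relaxation is feasible for every choice, and so is every partial lifting indexed by at most $2^{N^\delta}$ monomials in $\pm1$ variables, whatever their degrees. Branching on parities does not close this gap. In particular, tree-like resolution over parities is not automatable unless P = NP.

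Keywords: *satisfiability, semidefinite programming, partial liftings, parity decision trees, automatability*

## 1. Introduction

Semidefinite programming (SDP) relaxations of the satisfiability (SAT) problem range from the Gap relaxation of de Klerk, van Maaren and Warners [8] to the hierarchy of Lasserre [19]. Between them lie the *partial liftings*, whose matrix variable is indexed by a selection of monomials. Anjos [1] selects the monomials that occur within a clause. His extended relaxation [2] also multiplies the top monomials of the clauses in pairs, then multiplies the products in pairs, and so on. The pairings are specified by permutations. Anjos proved that this linear-size relaxation is exact on Tseitin instances for every choice of permutations, and suggested that the choice would matter in practice. Later work has related such relaxations to resolution [3], but the problem of making the best choice does not seem to have been studied.

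A related line of research concerns proof search. A proof system is *automatable* if refutations can be found in time polynomial in the sizes of the formula and of its shortest refutation. Atserias and Müller [4] proved that automating resolution is NP-hard. The same holds for cutting planes [13], and for Nullstellensatz, polynomial calculus and Sherali–Adams over $0/1$ variables [9]. By contrast, tree-like resolution can be automated in quasi-polynomial time [5]. These results do not address our question, because the rows of a partial lifting are parities. Over $\pm1$ variables small proofs can require linear degree, and proof sizes can differ exponentially from those over $0/1$ variables [20, 24]. Sokolov [24] proved exponential size lower bounds in this setting, but we know of no published hardness result for finding the proofs.

We make two contributions. First, we determine what a good choice can achieve. Once polynomially many trivially satisfiable clauses are added to a formula, suitable permutations reproduce any given partial lifting. They even reproduce any branch-and-bound proof that branches on parities and prunes with partial liftings.

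Second, we prove that it is NP-hard to tell whether a good choice exists, with an exponential gap between the two cases. In one case, both the extended relaxation and a parity decision tree of logarithmic depth refute the formula. In the other, every branch-and-bound proof of the kind just described has size greater than $2^{N^\delta}$. For formulas with clauses of length six, the lower bound also holds for sums of squares that mix $0/1$ and $\pm1$ monomials, and for the coefficient weight of sums of squares with any number of monomials. A single construction therefore gives hardness of proof search for a whole range of systems, beginning with tree-like resolution over parities [18].

Our instances encode the bilinear test that Hair and Sahai [17] use for witness encryption. It requires a space of matrices for which it is hard to distinguish minimum rank one from large minimum rank. The published gaps under polynomial-time reductions are constant over $\mathbb F_2$ [16] and polylogarithmic over large prime fields [17]. We need a polynomial gap over $\mathbb F_2$ as a tool, so we include a proof.

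Section 2 recalls the relaxations, and Section 3 establishes the strength of a good choice. Section 4 defines our instances from a space of matrices, and Section 5 constructs that space. The main theorems are proved in Section 6, and Section 7 lists some remaining questions.

Throughout, TRUE is $1$ and FALSE is $-1$, and polynomials are identified with functions on the cube. For a set $S$ of variables, $x_S$ is their product, so $x_Sx_T=x_{S\Delta T}$. The *support* of a clause $C$ is its set of variables, and $f_C$ is the $0/1$ indicator that $C$ is false. We write $\mathcal P$ for the family of all subsets of supports, including $\emptyset$. Unit clauses are allowed, and logarithms are to base 2.

## 2. Previous Partial Liftings for SAT

Let $\mathcal C\supseteq\mathcal P$ be a family of sets of variables. The *partial lifting* $R(\mathcal C)$ asks for a linear functional $y$ on the span of $\{x_{S\Delta T}:S,T\in\mathcal C\}$ such that

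$$y(1)=1,\qquad y(f_C)=0\ \text{ for every clause }C,\qquad Z:=\big(y(x_{S\Delta T})\big)_{S,T\in\mathcal C}\succeq0.$$

The members of $\mathcal C$ are its *rows*. Let $V(\mathcal C)$ be the span of $\{x_S:S\in\mathcal C\}$. If $Z\succeq0$, the Cauchy–Schwarz inequality gives

$$y(g^2)=0\ \Longrightarrow\ y(gh)=0\qquad\text{for all }g,h\in V(\mathcal C).\tag{1}$$

In particular, a feasible $y$ satisfies $y(f_Ch)=0$. Taking $g=x_S-\varepsilon$ with $S\in\mathcal C$ and $\varepsilon=\pm1$, we also obtain

$$y(x_S)=\varepsilon\ \Longrightarrow\ y(x_Sh)=\varepsilon\,y(h)\qquad\text{for all }h\in V(\mathcal C).\tag{2}$$

The extended relaxation [2] of a formula $\Phi$ starts from the list $\mathcal C_0$ of distinct supports. To obtain $\mathcal C_{\mu+1}$, reorder $\mathcal C_\mu$ by a permutation $\pi_\mu$, pair consecutive entries, and replace each pair by its symmetric difference. An unpaired last entry is carried over, and the process stops when one entry remains. A list may contain repeated entries, but equal sets index the same row.

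The rows are the members of $\mathcal P$ and of these lists. The matrix $Z$ must be positive semidefinite with unit diagonal, and must satisfy $y(f_C)=0$, where $y(x_S):=Z_{\emptyset,S}$. In addition,

$$Z_{S,T}=Z_{\emptyset,S\Delta T},\qquad Z_{S,S\Delta T}=Z_{\emptyset,T},\qquad Z_{T,S\Delta T}=Z_{\emptyset,S}\tag{3}$$

whenever $S$ and $T$ are paired or lie within one support. We denote this relaxation by $A(\Phi,\pi)$. For a 3-CNF formula with $N$ clauses it has at most $8N$ rows. It is feasible whenever the partial lifting with the same rows is feasible.

**Theorem 1.** [2] *For every choice of $\pi$, a Tseitin instance $\Phi$ is unsatisfiable exactly when $A(\Phi,\pi)$ is infeasible.*

## 3. The Strength of a Good Choice of Permutations

A *parity decision tree* is a binary tree in which each internal node queries a set $Q$ and branches on the answer $x_Q=\pm1$. It *refutes* $\Phi$ if each leaf has a clause that is false under all assignments reaching that leaf.

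A *branch-and-bound proof* is a parity decision tree with a family $\mathcal C_\lambda$ at each leaf $\lambda$. This family contains $\mathcal P$ and the queries on the path to $\lambda$, and $R(\mathcal C_\lambda)$ must have no solution in which every $y(x_Q)$ equals the answer on that path. The *size* of the proof is $\sum_\lambda|\mathcal C_\lambda|$.

The first lemma adapts the halving argument used for tree-like resolution [5].

**Lemma 1.** *A branch-and-bound proof of size $t$ yields an infeasible partial lifting with at most $t^2$ rows.*

**Proof:** At each internal node, designate as *light* one edge leading to at most half of the leaves below that node. A path has at most $\log t$ light edges. Their queries therefore generate, under symmetric difference, a group $G_\lambda$ of order at most $t$. Put

$$\mathcal C=\bigcup_\lambda\{G\Delta S:G\in G_\lambda,\ S\in\mathcal C_\lambda\},$$

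and suppose that $y$ is feasible for $R(\mathcal C)$.

We descend from the root, keeping $y(e)>0$, where $e$ is the indicator of the answers on the light edges taken so far. Suppose that the next light edge has answer $x_Q=\varepsilon$. The idempotent $e'=e(1+\varepsilon x_Q)/2$ lies in $V(\mathcal C)$, so $y(e')\ge0$. We take the light edge if $y(e')>0$, and the other edge if $y(e')=0$.

At the leaf $\lambda$ that we reach, define $y'(h)=y(eh)/y(e)$ using the final $e$. For $h\in V(\mathcal C_\lambda)$ we have $eh\in V(\mathcal C)$, so $y'(h^2)\ge0$. By (1), $y'(f_C)=0$. The functional $y'$ agrees with the light answers by the definition of $e$. At a node where the light edge was declined, (1) gives $y(ee')=0$, that is, $y'(x_Q)=-\varepsilon$. So $y'$ agrees with all the answers on the path, a contradiction. ■

**Lemma 2.** *If a 3-CNF formula with $N$ clauses is refuted by a parity decision tree with $s$ leaves, then it has a branch-and-bound proof of size at most $s(8N+4s)$.*

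**Proof:** After removing queries whose answers are already determined, we may assume that every leaf is reached by some assignment. Let $C$ be the clause at a leaf $\lambda$. Each variable of $C$ is constant on the assignments reaching $\lambda$, so it is a product of queried monomials. Let $\mathcal C_\lambda$ consist of $\mathcal P$, the queries, and the partial products in these at most three expressions. If $y$ agrees with the answers, repeated use of (2) gives each variable of $C$ its falsifying value. It then gives $y(f_C)=1$, so $y$ is not feasible. ■

We now realize an arbitrary lifting by permutations. A *zero gadget* consists of the clauses

$$(p_1\vee p_2),\quad(p_2\vee p_3),\quad(p_3\vee p_4),\quad(p_4\vee p_1)$$

on four fresh variables. An *$x_i$-gadget* is the same, with $x_i$ added to the first clause. The four supports have symmetric difference $\emptyset$ in the first case and $\{x_i\}$ in the second.

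Let $\Phi$ have $n$ variables, and let $n'$ be the least power of two with $n'\ge n$. Define $\Phi^{(t)}$ by adding to $\Phi$ a total of $2t^2n'$ zero gadgets, together with $2t^2$ $x_i$-gadgets for each $i$.

**Lemma 3.** *If $\Phi$ has an infeasible partial lifting with at most $t$ rows, then $A(\Phi^{(t)},\pi)$ is infeasible for some $\pi$. If every partial lifting of $\Phi$ with at most $r$ rows is feasible, then the same is true of $\Phi^{(t)}$.*

**Proof:** Let $R(\mathcal C)$ be infeasible, with $|\mathcal C|\le t$. Represent $S\in\mathcal C$ by a block of $4n'$ supports, taken from one $x_i$-gadget for each $x_i\in S$ and from $n'-|S|$ zero gadgets. For each pair $(S,T)\in\mathcal C^2$ in turn, let $\pi_0$ list an unused block for $S$ followed by one for $T$. Put all remaining supports last, and let the other permutations be identities.

After $\log(4n')$ rounds, each block has become the set it represents. The next round pairs $S$ with $T$. By (3), the principal submatrix on $\mathcal C$ of any feasible $Z$ would therefore solve $R(\mathcal C)$.

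For the second claim, substitute TRUE for all fresh variables. This satisfies the added clauses and maps a family of at most $r$ rows to such a family for $\Phi$. A solution for the latter family, composed with the substitution, is a solution for the former. ■

## 4. Definition of the Bilinear Instances

In this section we describe variables by bits, the bit $\xi\in\mathbb F_2$ standing for the value $(-1)^\xi$. Let $L$ be a space of $p\times q$ matrices over $\mathbb F_2$ with basis $D_1,\dots,D_d$, where $d>q$. Write $\langle D,W\rangle=\sum_{i,j}D_{ij}W_{ij}$.

The formula $\Phi_L$ has three vectors of variables $u^1,u^2,u^3\in\mathbb F_2^p$, subject to

$$u^1_i+u^2_i+u^3_i=0,\qquad i=1,\dots,p.\tag{4}$$

It also has one *block* for each $(c,a)\in\{1,2,3\}\times\{1,\dots,d\}$. This block has its own variables $v\in\mathbb F_2^q$ and $W\in\mathbb F_2^{p\times q}$, subject to

$$W_{ij}=u^c_iv_j\qquad\text{for all }i,j,\tag{5}$$

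$$\langle D_b,W\rangle=[a=b],\qquad b=1,\dots,d.\tag{6}$$

To encode an equation (6), number the matrix positions $1,\dots,pq$ and introduce new variables for the partial sums:

$$\sigma_0=0,\qquad\sigma_h=\sigma_{h-1}+(D_b)_hW_h\quad(1\le h\le pq),\qquad\sigma_{pq}=[a=b].\tag{7}$$

Each constraint in (4), (5) and (7) has at most three variables, and contributes one clause for each assignment violating it. Thus $\Phi_L$ is a 3-CNF formula with $O(d^2pq)$ clauses. It is always unsatisfiable: a solution would make the linear map $v\mapsto((u^1)^TD_bv)_b$ from $\mathbb F_2^q$ to $\mathbb F_2^d$ surjective.

The difficulty of refuting $\Phi_L$ is governed by the minimum rank of $L$.

**Lemma 4.** *If $L$ contains a matrix of rank one, then $\Phi_L$ is refuted by a parity decision tree of depth $O(\log(dpq))$.*

**Proof:** If $m$ affine functions are known to sum to 1, binary search finds one with value 1 in $\lceil\log m\rceil$ queries. It suffices to find a violated constraint, since three more queries then identify a false clause.

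Let $D=\alpha\beta^T=\sum_b\kappa_bD_b$ be nonzero, and fix $a$ with $\kappa_a=1$. Query $\alpha^Tu^c$ for $c=1,2,3$. If the answers sum to 1, binary search finds a violated equation (4). Otherwise $\alpha^Tu^c=0$ for some $c$, and we query $\langle D,W\rangle$ in block $(c,a)$.

The equations (7) for those $b$ with $\kappa_b=1$ add up to $\langle D,W\rangle=1$. So if the answer is 0, binary search finds one that is violated.

If the answer is 1, query $\beta^Tv$ and call the result $e$. Then

$$\sum_{i:\alpha_i=1}\Big(\sum_j\beta_jW_{ij}+e\,u^c_i\Big)=1.$$

Find an index $i$ whose summand is 1, query $u^c_i$, and call the result $e'$. Now $\sum_{j:\beta_j=1}(W_{ij}+e'v_j)=1$, and a last search finds a violated equation (5). ■

For the lower bound we combine a random restriction with the equivalence-class construction of Grigoriev [14] and Schoenebeck [22]. Matrix rank plays the role of degree.

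**Lemma 5.** *Suppose that every nonzero matrix in $L$ has rank greater than $k\ge2$, and put $\eta=3d\,2^{-k/4}$. There is a random linear functional $y$, with $y(1)=1$ and all $y(x_S)\in\{0,\pm1\}$, such that for every fixed $\mathcal C\supseteq\mathcal P$,*

$$\Pr[\,y\text{ is feasible for }R(\mathcal C)\,]\ge1-\eta|\mathcal C|^2.$$

**Proof:** Given a set $S$ of variables, form their sum over $\mathbb F_2$ and replace each $\sigma_h$ by the partial sum it represents. The result has the form

$$\ell_S(u)+\sum_B\big(\langle P_S^B,W^B\rangle+(w_S^B)^Tv^B\big),$$

where $B$ ranges over the blocks. The coefficients $\ell_S$, $P_S^B$ and $w_S^B$ are additive under symmetric difference.

Choose $u^1,u^2$ independently and uniformly, and set $u^3=u^1+u^2$. Each $u^c$ is then uniform. For any matrix $P$, at most one $D\in L$ satisfies $\operatorname{rank}(P+D)\le k/2$. For $B=(c,a)$, let $\kappa_a(D)$ be the coefficient of $D_a$ in $D$, and define

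$$F_B(P,w)=\begin{cases}(-1)^{\kappa_a(D)},&\text{if this }D\text{ exists and }(P+D)^Tu^c=w,\\0,&\text{otherwise.}\end{cases}$$

Set $y(x_S)=(-1)^{\ell_S(u)}\prod_BF_B(P_S^B,w_S^B)$.

Call $S$ *exceptional* if, in some block, $F_B(P_S^B,w_S^B)\ne0$ and the corresponding matrix $P_S^B+D$ has rank greater than $k/4$. This matrix does not depend on $u$. Hence each fixed $S$ is exceptional with probability at most $\eta$. If $y(x_S)$ and $y(x_T)$ are nonzero and neither set is exceptional, subadditivity of rank gives

$$y(x_{S\Delta T})=y(x_S)\,y(x_T).\tag{8}$$

With probability at least $1-\eta|\mathcal C|^2$, no set $S\Delta T$ with $S,T\in\mathcal C$ is exceptional. Assume this. By (8), the condition $y(x_{S\Delta T})\ne0$ defines an equivalence relation on $\mathcal C$. On a class with representative $S_0$, we have $Z_{S,T}=y(x_{S\Delta S_0})\,y(x_{T\Delta S_0})$. Thus $Z$ is block diagonal with positive semidefinite blocks of rank one.

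It remains to check a clause $C$. Let $\omega$ be the assignment to its support that it excludes. We claim that $y(x_S)=-x_S(\omega)$ for some subset $S$ of that support.

If $\omega$ disagrees with the chosen value of a $u$-variable, take $S$ to be that variable. Otherwise $C$ comes from (5) or (7). Once $u$ is substituted, this constraint is a linear equation violated by $\omega$. Take $S$ to be its set of variables. In the relevant block there are three possibilities:

- For (5), $P_S=e_ie_j^T$, $w_S=u_i^ce_j$ and $D=0$, where $e_i,e_j$ are unit vectors.
- For the last equation in (7), $P_S=D=D_b$ and $w_S=0$.
- For the other equations in (7), $P_S=D=0$ and $w_S=0$.

In each case $y(x_S)$ is the sign prescribed by the equation, which proves the claim. Since $x_Sf_C=x_S(\omega)f_C$, implication (2) now gives $y(f_C)=-y(f_C)$, so $y(f_C)=0$. ■

## 5. Construction of the Matrix Spaces

We reduce from the NP-complete problem of solving a system $\Sigma$ of quadratic equations over $\mathbb F_2$. All constructions in this section take deterministic time polynomial in their input and in the parameter $k$. We write $\Omega$ for the algebraic closure of $\mathbb F_2$.

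The first step linearizes $\Sigma$ by a moment matrix, as in [16]. Its analysis uses power sums, as in the decoding of BCH codes and in the hardness proof for the closest vector problem in [21].

**Lemma 6.** *Given $\Sigma$ and $k$, one can construct a space $L_0$ of symmetric matrices over $\mathbb F_2$ with the following properties. If $\Sigma$ is solvable, then $L_0$ contains a nonzero matrix $zz^T$. If not, then every matrix of rank at most $k$ in $L_0$ has zero diagonal.*

**Proof:** Write each equation of $\Sigma$ as $\sum_{i,l=0}^nq_{il}a_ia_l=0$, with $a_0=1$. Construct $K=\mathbb F_{2^n}$ with a basis $b_1,\dots,b_n$ over $\mathbb F_2$ (see [23]), and put $J=(n+1)^2k$. Consider arrays $m_{il}(j)\in K$, for $0\le i,l\le n$ and $0\le j\le2J$, such that

$$m_{il}(j)=m_{li}(j),\qquad m_{0l}(j+1)=\sum_{i=1}^nb_i\,m_{il}(j),\qquad\sum_{i,l}q_{il}\,m_{il}(j)=0\tag{9}$$

for all equations of $\Sigma$, and

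$$m_{il}(2j)=m_{il}(j)^2,\tag{10}$$

whenever the indices are in range. Let $L_0$ consist of the symmetric matrices $D$, indexed by tuples $(i,l,j,h)$ with $0\le j\le J$ and $1\le h\le n$, for which some such array satisfies

$$\sum_{h,h'}b_hb_{h'}D_{(i,l,j,h),(i,l,j',h')}=m_{il}(j+j')\qquad\text{for all }i,l,j,j'.\tag{11}$$

All these conditions are $\mathbb F_2$-linear.

If $a$ solves $\Sigma$, take $m_{il}(j)=a_ia_l(\sum_hb_ha_h)^j$, with $0^0=1$. Let $z$ list the coordinates of these elements for $j\le J$. Then $z\ne0$ and $zz^T\in L_0$.

Conversely, let $D\in L_0$ have rank at most $k$. Fix $i,l$ and write $m=m_{il}$. By (11), the Hankel matrix $(m(j+j'))$ has rank at most $k$ over $K$. A dependence among its first $k+1$ columns shows that $m(0),\dots,m(J)$ begin an infinite sequence $\tilde m$ satisfying a monic linear recurrence of order at most $k$. Both $\tilde m(2j)$ and $\tilde m(j)^2$ satisfy the recurrence with squared coefficients. They agree for $j<k$ by (10), and hence for all $j$.

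The series $\sum_j\tilde m(j)X^{-j-1}$ is a rational function $g/f$, in lowest terms, with $\deg g<\deg f\le k$. By the preceding paragraph its derivative equals its square, so $g'f+gf'=g^2$. Hence $f$ divides $g+f'$, and comparing degrees gives $g=f'$. Thus $f$ has simple roots, and

$$m_{il}(j)=\sum_{\alpha\in\Omega}c_{il}(\alpha)\,\alpha^j\qquad(0\le j\le J),$$

where $c_{il}$ is the indicator of this set of at most $k$ roots.

At most $J$ values of $\alpha$ occur altogether. Vandermonde inversion in (9) gives, for each of them,

$$c_{il}=c_{li},\qquad\alpha\,c_{0l}=\sum_{i=1}^nb_ic_{il},\qquad\sum_{i,l}q_{il}c_{il}=0.$$

If $c_{00}=0$, independence of the $b_i$ gives first $c_{i0}=0$ and then $c_{il}=0$ for all $i,l$. If $c_{00}=1$, put $a_i=c_{i0}$. Then $\alpha=\sum_ib_ia_i$ and $c_{il}=a_ia_l$, so $a$ solves $\Sigma$.

When $\Sigma$ is unsolvable, it follows that $m_{il}(j)=0$ for $j\le J$. By (10), (11) and symmetry, $\sum_hb_h^2D_{(i,l,j,h),(i,l,j,h)}=0$. The $b_h^2$ form a basis of $K$, so the diagonal of $D$ vanishes. ■

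We need two lemmas to eliminate the low-rank matrices with zero diagonal. The first uses the folded Wronskian of Guruswami and Kopparty [15], which was applied to dimension expansion in [11].

**Lemma 7.** *Given $M$ and $k$ in unary, one can construct $\mathbb F_2$-linear maps $E_1,\dots,E_M:U\to U'$ such that:*

1. *$\sum_iz_iE_i$ has a nonzero kernel for every $z\in\mathbb F_2^M$;*
2. *$\dim\sum_iE_i\Lambda\ge(M-1)\dim\Lambda$ for every $\Omega$-subspace $\Lambda\subseteq U\otimes_{\mathbb F_2}\Omega$ of dimension at most $k$.*

**Proof:** Put $H=4M^3k^2$. Let $F$ be the smallest field of characteristic two with more than $(M+1)H$ elements, and let $\gamma$ generate $F^*$. For each $i$, the polynomials

$$g_{i,h}(X)=\prod_{a=0}^{h-1}(X-\gamma^{iH+a}),\qquad0\le h\le H,$$

form a basis of the polynomials of degree at most $H$. Let $U\subset F[X,t]$ consist of the polynomials of $X$-degree at most $H$ and $t$-degree at most $H^2$. Define $F$-linear maps by

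$$E_i(t^eg_{i,h})=t^{e+h}g_{i,H-1-h}\quad(h<H),\qquad E_i(t^eg_{i,H})=0.$$

Their images lie in the space $U'$ of polynomials of $X$-degree below $H$ and $t$-degree below $H^2+H$. Since $\dim_FU'=H^2(H+1)<\dim_FU$, the first claim follows.

For the second claim, $U\otimes_{\mathbb F_2}\Omega$ is a direct sum of copies of this construction over $\Omega$, with $\gamma$ replaced by its conjugates. The claimed inequality passes to direct sums: apply it to the intersection of $\Lambda$ with one summand and to its projection onto the others. We may therefore take $\Lambda\subset\Omega[X,t]$. Write $j=\dim\Lambda$.

Fix $i$ and expand in the basis $t^eg_{i,h}$. The *leading pair* of a nonzero polynomial is the lexicographically least $(e,h)$ that occurs in it. The members of $\Lambda$ have exactly $j$ leading pairs. Let $I$ be this set, and let $\nu_i(\Lambda)=\sum_{(e,h)\in I}h$. This quantity cannot decrease when $\Lambda$ is enlarged. We establish two estimates, neither of which uses the bound $j\le k$.

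The first estimate, valid for any $j$-dimensional space of polynomials of $X$-degree at most $H$, is

$$\sum_i\nu_i(\Lambda)\le jH+Mj^2.\tag{12}$$

Let $\Lambda_e$ be the space of coefficients of $t^e$ in those members of $\Lambda$ that are divisible by $t^e$. For a basis $f_1,\dots,f_r$ of $\Lambda_e$, consider $\det(f_s(\gamma^aX))$, where $0\le a<r$ and $1\le s\le r$. A change of basis only rescales this determinant. Its degree is at most $rH$. It is nonzero, because a basis with distinct degrees makes its leading coefficient a nonzero Vandermonde determinant.

For each $i$, the leading pairs $(e,h)$ provide a basis of $\Lambda_e$ whose members are divisible by the respective $g_{i,h}$. The corresponding column vanishes at $X=\gamma^{iH+b}$ for $0\le b\le h-r$. Different $i$ give disjoint sets of points. Counting roots with multiplicity, the values $h$ sum over all $i$ to at most $rH+Mr^2$. Summing over $e$ proves (12).

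The second estimate is

$$\nu_i(\Lambda)+\nu_i(E_i\Lambda)\ge j(H-1).\tag{13}$$

Let $I'$ be the set of leading pairs of $\Lambda$ when pairs are ordered by $(e+h,-h)$ instead. Both $I$ and $I'$ are sets of coordinates onto which $\Lambda$ projects isomorphically. Among all such sets, $I$ minimizes $\sum e$ and $I'$ minimizes $\sum(e+h)$, since each is the greedy choice. Therefore $\sum_{I'}h\le\sum_Ih=\nu_i(\Lambda)$. Each $(e,h)\in I'$ with $h<H$ gives the leading pair $(e+h,H-1-h)$ of $E_i\Lambda$. Thus $\nu_i(E_i\Lambda)\ge\sum_{I'}(H-1-h)$, which proves (13).

Finally, let $\Lambda'=\sum_iE_i\Lambda$ have dimension $j'\le Mj$. Sum (13) over $i$, and apply (12) to both $\Lambda$ and $\Lambda'$. This gives

$$(Mj-j-j')H\le Mj+Mj^2+Mj'^2\le3M^3k^2<H.$$

Hence $j'\ge(M-1)j$. ■

The next lemma is a known comparison between commutative and noncommutative rank [10, 12]. We include its short proof.

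**Lemma 8.** *Let $\mathcal A$ be a space of linear maps defined on $\Omega^\rho$, where $\rho\ge1$. Suppose that $\mathcal AS:=\sum_{A\in\mathcal A}AS$ has dimension at least $\dim S$ for every subspace $S$. Then a generic member of $\mathcal A$ has rank greater than $\rho/2$.*

**Proof:** Let $A_0\in\mathcal A$ have maximum rank $r$, and let $S=\ker A_0$. Every $A\in\mathcal A$ maps $S$ into the image of $A_0$, since otherwise $A_0+cA$ would have larger rank for generic $c$. Hence $\rho-r\le\dim\mathcal AS\le r$.

If $\rho=2r$, then $S$ is a nonzero proper subspace with $\dim\mathcal AS=\dim S$. The restrictions to $S$ satisfy the hypothesis, and so do the induced maps on $\Omega^\rho/S$, taken modulo $\mathcal AS$. By induction, a generic member of $\mathcal A$ has more than half rank on each of these two diagonal blocks. Its rank then exceeds $r$, a contradiction. ■

**Lemma 9.** *Given $\Sigma$ and $k$, one can construct a space $L$ of $p\times q$ matrices over $\mathbb F_2$, of dimension $d>q$, with the following properties. If $\Sigma$ is solvable, then $L$ contains a matrix of rank one. If not, then every nonzero matrix in $L$ has rank greater than $k$.*

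**Proof:** Let the matrices of Lemma 6 have order $M$, and write the maps of Lemma 7 as matrices over $\mathbb F_2$. Consider block matrices $D=(D_{il})_{i,l=1}^M$ with square blocks of order $\dim_{\mathbb F_2}U$. A *slice* of $D$ is an $M\times M$ submatrix obtained by taking the same position in every block. Let $L_1$ consist of those $D$ whose slices all lie in $L_0$ and which satisfy

$$\sum_iE_iD_{il}=0\ \text{ for all }l,\qquad\sum_lD_{il}E_l^T=0\ \text{ for all }i.\tag{14}$$

If $\Sigma$ is solvable, take a nonzero $zz^T\in L_0$ and a nonzero $\lambda\in\ker\sum_iz_iE_i$. Then $D_{il}=z_iz_l\lambda\lambda^T$ defines a matrix of rank one in $L_1$.

Suppose that $\Sigma$ is unsolvable and that $D\in L_1$ has rank $\rho$ with $1\le\rho\le k$. Lemma 6, applied to the slices, gives $D_{ii}=0$ and $D_{il}=D_{li}$. Factor $D=AB^T$, where $A$ and $B$ have $\rho$ independent columns, so that $D_{il}=A_iB_l^T$. By (14), $\sum_iE_iA_i=0$ and $\sum_iE_iB_i=0$.

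Let $S\subseteq\Omega^\rho$ be a subspace, and put $\Lambda=\sum_iA_iS$. The map $s\mapsto(A_is)_i$ embeds $S$ in the kernel of $(\lambda_i)_i\mapsto\sum_iE_i\lambda_i$ on $\Lambda^M$. If $\dim\Lambda\le k$, this kernel has dimension at most $\dim\Lambda$ by Lemma 7. So in every case $\dim\Lambda\ge\dim S$. The same argument applies to $B$.

By Lemma 8, for generic $z\in\Omega^M$ both $\sum_iz_iA_i$ and $\sum_iz_iB_i$ have rank greater than $\rho/2$. Sylvester's rank inequality then shows that

$$\Big(\sum_iz_iA_i\Big)\Big(\sum_lz_lB_l\Big)^T=\sum_{i,l}z_iz_lD_{il}$$

is nonzero. But the right-hand side vanishes in characteristic two, a contradiction.

It remains to ensure $d>q$. Let $L_2$ be the nonzero space of matrices $\operatorname{diag}(D,cI_{k+1})$, with $D\in L_1$ and $c\in\mathbb F_2$, and let $q$ be their order. Take $L$ to consist of all vertical stacks of $q+1$ members of $L_2$. Both rank properties are preserved. ■

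## 6. Proof of Hardness of Choosing the Permutations

We can now state and prove the main result.

**Theorem 2.** *There are a constant $\delta>0$ and a deterministic polynomial-time algorithm that maps a system $\Sigma$ of quadratic equations over $\mathbb F_2$ to an unsatisfiable 3-CNF formula $\Phi$, with $N$ clauses, such that:*

- *If $\Sigma$ is solvable, then $A(\Phi,\pi)$ is infeasible for some choice of $\pi$, and $\Phi$ is refuted by a parity decision tree of depth $O(\log N)$.*
- *If $\Sigma$ is unsolvable, then $A(\Phi,\pi)$ is feasible for every choice of $\pi$. Moreover, every partial lifting with at most $2^{N^\delta}$ rows is feasible, and every branch-and-bound proof has size greater than $2^{N^\delta}$.*

**Proof:** Let $k$ be the length of $\Sigma$ plus a sufficiently large constant, and construct $L$ by Lemma 9. If $\Sigma$ is solvable, Lemmas 4, 2 and 1 give $\Phi_L$ an infeasible partial lifting with at most $t$ rows, where $t$ is a fixed polynomial in $dpq$. The algorithm outputs $\Phi=\Phi_L^{(t)}$, so that $N\le k^c$ for an absolute constant $c$. The first assertion follows from Lemmas 3 and 4.

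Suppose that $\Sigma$ is unsolvable. Put $r=\lfloor2^{k/13}\rfloor$ and $\delta=1/(2c)$, and let $\eta$ be as in Lemma 5. Since $d\le N\le k^c$ and $k$ is large,

$$4r^3\eta\le1,\qquad r\ge8N,\qquad r\ge2^{2N^\delta}.\tag{15}$$

By Lemma 5, every partial lifting of $\Phi_L$ with at most $r$ rows is feasible. By Lemma 3, the same holds for $\Phi$. This covers the rows of every $A(\Phi,\pi)$, and Lemma 1 gives the bound for branch-and-bound proofs. ■

The gap persists for more general certificates of infeasibility. A *sum-of-squares certificate* is an identity

$$\sum_ig_i^2+\sum_Ch_Cf_C=-1\tag{16}$$

on the cube. A *term* is a real multiple of a monomial $x_S$ times the indicator of a conjunction of literals. Thus both $\pm1$ monomials and $0/1$ monomials are terms. The *length* of (16) is the total number of terms used to write the $g_i$ and $h_C$.

The *weight* of (16) is $\sum_i\|g_i\|^2+\sum_C\|h_C\|$, where $\|\cdot\|$ is the sum of the absolute values of the coefficients in the basis $x_S$. The indicator of any conjunction of parity equations has norm at most 1. So certificates of small weight may have exponentially many monomials.

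**Theorem 3.** *For some $\delta>0$, it is NP-hard to distinguish the following two cases for an unsatisfiable 6-CNF formula with $N$ clauses:*

- *The formula is refuted by a parity decision tree of depth $O(\log N)$, and has a certificate (16), written with $\pm1$ monomials only, of length and weight $N^{O(1)}$.*
- *Every certificate (16) has both length and weight greater than $2^{N^\delta}$.*

**Proof:** Take $L$, $k$ and $r$ as in the preceding proof. We use the standard parity substitution (see [6]). Replace each variable $x$ of $\Phi_L$ by a product $x'x''$ of two new variables. Replace each clause by the clauses that exclude its falsifying assignments, one at a time. Call the result $\Psi$.

If $\Sigma$ is solvable, the tree of Lemma 4 refutes $\Psi$ after at most six more queries per leaf. Let $e_\lambda$ be the indicator of the leaf $\lambda$, and let $C(\lambda)$ be its clause. Then

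$$\sum_\lambda(-e_\lambda)f_{C(\lambda)}=-1\tag{17}$$

is a certificate of polynomial length and weight.

Suppose that $\Sigma$ is unsolvable, and consider a certificate for $\Psi$ of length $s$ and weight $w$. Independently for each $x$, choose one of $x',x''$ at random, set it to a random sign $\varepsilon$, and set the other to $\varepsilon x$. Each clause indicator of $\Psi$ becomes zero or a clause indicator of $\Phi_L$. We therefore obtain a certificate for $\Phi_L$ of weight at most $w$.

A conjunction involving $j$ pairs of variables survives with probability at most $(3/4)^j$. Hence some restriction annihilates every term whose conjunction involves more than $3\log s$ pairs. The remaining terms expand into at most $s^4$ monomials. Together with $\mathcal P$, they form an infeasible partial lifting, since a feasible $y$ would be nonnegative on the left-hand side of (16). Thus $s^4+|\mathcal P|>r$.

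To bound the weight, let $\bar y$ be the expectation of the functional in Lemma 5. For a family consisting of $\mathcal P$ and at most $r$ other sets, that lemma fails with probability at most $4r^2\eta\le1/r$, by (15). Also $|y(g)|\le\|g\|$ always. Consequently,

$$|\bar y(x_Sf_C)|\le1/r,\qquad\bar y(h^2)\ge-r\quad\text{for every sum }h\text{ of }r\text{ signed monomials}.$$

If $\|g\|=1$, then $g$ is the mean of a random signed monomial. Let $h$ be the sum of $r$ independent samples. Then $\mathbb E[h^2]=r+r(r-1)g^2$, so $\bar y(g^2)\ge-2/(r-1)\ge-4/r$. Applying $\bar y$ to (16) gives $-1\ge-4w/r$, so $w\ge r/4$.

The size of $\Psi$ is polynomial in $k$, and both bounds follow. ■

In the following corollary, the algebraic systems have real coefficients and encode each clause as $f_C=0$.

**Corollary 1.** *Unless P = NP, none of the following systems is automatable:*

- *tree-like resolution over parities;*
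- *Nullstellensatz, polynomial calculus and sums of squares over $\pm1$ variables;*
- *sums of squares written with the mixed terms defined above.*

*Under the Exponential Time Hypothesis, there is $\epsilon>0$ such that none of them can be automated in time $2^{(N+s)^\epsilon}$, where $s$ is the size of the shortest refutation.*

**Proof:** Tree-like resolution over parities is polynomially equivalent to parity decision trees [18]. Identity (17) turns a tree of logarithmic depth into a Nullstellensatz refutation of polynomial bit size, which the other algebraic systems simulate. So all the systems have polynomial-size refutations in the first case of Theorems 2 and 3.

In the second case, they all require size $2^{\Omega(N^\delta)}$. For parity decision trees this follows from Theorem 2 and Lemma 2. For Nullstellensatz and sums of squares it follows from Theorem 3.

For polynomial calculus we argue as in [7], using Theorem 2. Take as rows $\mathcal P$ and all monomials in a refutation. A feasible $y$ would satisfy $y(g^2)=0$ for every line $g$: linear combinations preserve this property by (1), and $(x_ig)^2=g^2$. This is impossible for the last line, $g=1$.

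An automating algorithm, stopped at its time bound for the first case, therefore decides whether $\Sigma$ is solvable. The reductions have polynomial size, so both assertions follow. ■

## 7. Concluding Remarks and Future Research

Theorem 1 shows that on Tseitin instances the permutations can be ignored. Theorem 2 shows that in general, unless P = NP, no polynomial-time rule for selecting monomials refutes every formula that the best permutations refute. This remains true if the rule may select any polynomial number of rows and may branch on parities.

Our exponent $\delta$ is small, and we have not tried to optimize it. It would be interesting to know whether an infeasible lifting can be found in time $2^{o(N)}$ whenever one of linear size exists. Our formulas also contain clauses whose only purpose is to supply supports for the pairings, so the problem for minimally unsatisfiable formulas remains open. Finally, Corollary 1 makes no claim about unrestricted resolution over parities, or about sums of squares with $0/1$ monomials only.

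## References

[1] M.F. Anjos. An improved semidefinite programming relaxation for the satisfiability problem. *Math. Program.*, **102**(3):589–608, 2005.

[2] M.F. Anjos. An extended semidefinite relaxation for satisfiability. *J. on Satisfiability, Boolean Modeling and Computation*, **4**:15–31, 2007.

[3] M.F. Anjos and M.V.C. Vieira. Semidefinite resolution and exactness of semidefinite relaxations for satisfiability. Les Cahiers du GERAD G-2011-35, 2011.

[4] A. Atserias and M. Müller. Automating resolution is NP-hard. *J. ACM*, **67**(5), 2020.

[5] P. Beame and T. Pitassi. Simplified and improved resolution lower bounds. In *Proc. FOCS*, 1996.

[6] E. Ben-Sasson. Size-space tradeoffs for resolution. *SIAM J. Comput.*, **38**(6), 2009.

[7] C. Berkholz. The relation between polynomial calculus, Sherali-Adams, and sum-of-squares proofs. In *Proc. STACS*, 2018.

[8] E. de Klerk, H. van Maaren, and J.P. Warners. Relaxations of the satisfiability problem using semidefinite programming. *J. Automat. Reason.*, **24**:37–65, 2000.

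[9] S.F. de Rezende, M. Göös, J. Nordström, T. Pitassi, R. Robere, and D. Sokolov. Automating algebraic proof systems is NP-hard. In *Proc. STOC*, 2021.

[10] H. Derksen and V. Makam. On non-commutative rank and tensor rank. *Linear Multilinear Algebra*, **66**(6), 2018.

[11] M.A. Forbes and V. Guruswami. Dimension expanders via rank condensers. In *Proc. RANDOM*, 2015.

[12] M. Fortin and C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Sém. Lothar. Combin.*, **52**, 2004.

[13] M. Göös, S. Koroth, I. Mertz, and T. Pitassi. Automating cutting planes is NP-hard. In *Proc. STOC*, 2020.

[14] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, **259**:613–622, 2001.

[15] V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica*, **36**(2):161–185, 2016.

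[16] V. Guruswami, X. Ren, and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

[17] I.M. Hair and A. Sahai. Witness encryption via prime-order generic groups. arXiv:2609.18275, 2026.

[18] D. Itsykson and D. Sokolov. Resolution over linear equations modulo two. *Ann. Pure Appl. Logic*, **171**(1), 2020.

[19] J.B. Lasserre. An explicit equivalent positive semidefinite program for nonlinear 0-1 programs. *SIAM J. Optim.*, **12**(3):756–769, 2002.

[20] S. Mouli. Polynomial calculus sizes over the Boolean and Fourier bases are incomparable. In *Proc. FOCS*, 2024.

[21] OpenAI. Ten advances in mathematics and theoretical computer science (chapter on the closest vector problem). Manuscript, 2026.

[22] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *Proc. FOCS*, 2008.

[23] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, **54**:435–447, 1990.

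[24] D. Sokolov. (Semi)algebraic proofs over $\{\pm1\}$ variables. In *Proc. STOC*, 2020.
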